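# Local CQR Smoothing: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kai, Li & Zou (2010) base the theory of local composite-quantile-regression (CQR) smoothing on a normal limit theorem for the local $p$-polynomial estimator. We give a short, self-contained proof, under their regularity conditions and for an error density that is continuous and positive at the fitted quantiles. The proof evaluates the subgradient inequality at one point of a finite grid. It needs no expansion of the loss, no convexity lemma and no uniform stochastic approximation. Centred at the zero of the expected score, the estimator is asymptotically normal whenever $h\to0$ and $nh\to\infty$. The original centring is the first-order approximation to this zero. It is valid whenever it is bounded in probability, as the original argument requires. We characterize when it is valid in general, and show by an example that it can fail for large bandwidths.

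**Key words and phrases**

Asymptotic normality; CQR estimator; Local polynomial regression; Subgradient; Variational inequality

## 1 Introduction

Let $(t_i,y_i)$, $i=1,\dots,n$, be independent observations from the model

$$Y=m(T)+\sigma(T)\epsilon, \tag{1.1}$$

where $m$ is smooth, $\sigma$ is positive and $\epsilon$ is independent of $T$. Building on Zou & Yuan (2008), Kai, Li & Zou (2010), hereafter KLZ, estimate $m$ and its derivatives by fitting several quantiles locally, with separate intercepts and a common polynomial part. Their main result, Theorem 5.1, gives the joint normal limit of the fitted coefficients. Their Theorems 2.1 and 3.1, on estimating $m$ and $m'$, are deduced from it. We keep these theorem numbers.

The proof in KLZ expands the loss by the identity of Knight (1998), and computes the mean and variance of the integral remainder. It makes the resulting quadratic approximation uniform by the convexity lemma of Pollard (1991), and passes from the approximation to its minimizer. A second variance calculation then gives the limit law of the score. Huang & Lin (2021) follow the same route. Its shortest form known to us is that of Hjort & Pollard (1993), which still needs the quadratic expansion, the convexity lemma and a lemma on the nearness of minimizers.

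The present paper does three things.

- It proves the limit theorem without those three ingredients. The only variance bound needed for a remainder is the one for the score, which is a sum of indicators. The outside results used are of textbook level, chiefly Lindeberg's central limit theorem and the contraction principle.

- It determines the range of validity of the theorem. As printed, the theorem places no upper restriction on the bandwidth beyond $h\to0$, and in that generality it is false. We prove a version valid for all bandwidths with $h\to0$ and $nh\to\infty$, and deduce a necessary and sufficient condition for the printed version. The condition holds whenever the score at the origin is bounded in probability, which the argument of KLZ tacitly needs in order to work on compact sets.

- For symmetric errors, it obtains the bias and variance of the normal approximations for $m$ and $m'$, with $\sigma$ merely continuous.

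The ideas have earlier sources. Working with a monotone score goes back to Huber (1964) in one dimension. In several dimensions, Jurečková (1977), Brown (1985) and Ritov (1987) combine monotonicity with uniform linearization, and the conclusion of our Lemma 5.2 belongs to that theory. What we offer is its direct proof. This joins the variational inequality of Minty (1962) to Le Cam's device of rounding a random point to a grid (see van der Vaart 1998, section 5.7). Pollard (1991) also uses a grid, but must interpolate between its points, whereas we never leave it. Centring at a population solution is standard, and Guerre & Sabbah (2012) use it for local polynomial quantile regression.

Sections 2 and 3 state the results for the regression function and its derivative, and section 4 gives the counterexample. Section 5 contains the general theorem and all proofs.

## 2 Estimation of regression function

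Fix $q\ge1$. Let $F$ and $f$ be the distribution function and density of $\epsilon$, and let $f_T$ be the density of $T$. For $k,k'=1,\dots,q$ put

$$\tau_k=\frac{k}{q+1},\qquad c_k=F^{-1}(\tau_k),\qquad \tau_{kk'}=\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}.$$

The check loss is $\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}$.

Throughout the paper, $f$ is continuous and positive at each $c_k$. KLZ use the continuity in their Lemma 5.3 and the positivity to invert their matrix $S$. The kernel $K$ is a bounded symmetric density that vanishes outside $[-M,M]$, and

$$\mu_j=\int x^jK(x)\,dx,\qquad \nu_j=\int x^jK^2(x)\,dx.$$

Let $\mathbf T$ be the $\sigma$-field generated by $t_1,\dots,t_n$. Convergence in law *given* $\mathbf T$ means that the Prokhorov distance between the conditional law and the limit tends to zero in probability. It implies unconditional convergence in law.

The local $p$-polynomial CQR fit at $t_0$ is any measurable minimizer $(\hat a_1,\dots,\hat a_q,\hat b_1,\dots,\hat b_p)$ of

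$$\sum_{k=1}^q\sum_{i=1}^n\rho_{\tau_k}\Big\{y_i-a_k-\sum_{j=1}^pb_j(t_i-t_0)^j\Big\}K\Big(\frac{t_i-t_0}{h}\Big). \tag{2.1}$$

To estimate $m(t_0)$, take $p=1$ and $\hat m(t_0)=q^{-1}\sum_k\hat a_k$. Define

$$R_1(q)=\frac1{q^2}\sum_{k,k'}\frac{\tau_{kk'}}{f(c_k)f(c_{k'})}.$$

**Theorem 2.1.** *Assume conditions (A)–(D) of section 5 with $p=1$, and let $h\to0$ and $nh\to\infty$. There is a $\mathbf T$-measurable*

$$\beta_n=\tfrac12m''(t_0)\mu_2h^2+o_p(h^2)$$

*such that, given $\mathbf T$,*

$$\sqrt{nh}\,\{\hat m(t_0)-m(t_0)-\beta_n\}\xrightarrow{\mathscr L}N\Big(0,\frac{\nu_0\sigma^2(t_0)}{f_T(t_0)}R_1(q)\Big).$$

*If $nh^5=O(1)$, then $\beta_n$ may be replaced by its leading term.*

**Remark 1.** Here, as in the proofs of KLZ, asymptotic bias and variance are the mean and variance of the approximating normal law. We make no claim about the moments of the estimator.

## 3 Estimation of derivative

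To estimate $m'(t_0)$, take $p=2$ and $\hat m'(t_0)=\hat b_1$. Define

$$R_2(q)=\sum_{k,k'}\tau_{kk'}\Big/\Big\{\sum_kf(c_k)\Big\}^2.$$

**Theorem 3.1.** *Assume conditions (A)–(D) of section 5 with $p=2$, and let $h\to0$ and $nh^3\to\infty$. There is a $\mathbf T$-measurable*

$$\beta_n'=\tfrac16m'''(t_0)\frac{\mu_4}{\mu_2}h^2+o_p(h^2)$$

*such that, given $\mathbf T$,*

$$\sqrt{nh^3}\,\{\hat m'(t_0)-m'(t_0)-\beta_n'\}\xrightarrow{\mathscr L}N\Big(0,\frac{\nu_2\sigma^2(t_0)}{\mu_2^2f_T(t_0)}R_2(q)\Big).$$

*If $nh^7=O(1)$, then $\beta_n'$ may be replaced by its leading term.*

## 4 An example

The centrings printed in KLZ cannot be used with every bandwidth.

**Example 4.1.** Take $p=q=1$, $t_0=0$, $m(t)=t^2$, $\sigma\equiv1$, and $f_T(t)=1+t$ on $[-\frac12,\frac12]$. Let $f$ be a continuous, positive, symmetric density with variance one that is constant near zero. Let $h=n^{-1/10}$. All the conditions of KLZ hold. Their Theorem 5.1 and their equation (2.7) each imply that $\sqrt{nh}\{\hat m(0)-\mu_2h^2\}$ has a centred normal limit. In fact,

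$$\sqrt{nh}\,\{\hat m(0)-\mu_2h^2\}=-(\mu_4-\mu_2^2)h^{-1/2}+O_p(1), \tag{4.1}$$

which tends to $-\infty$ in probability because $\mu_4>\mu_2^2$. The calculation is at the end of section 5.

## 5 Local *p*-polynomial CQR smoothing and proofs

Besides the standing assumptions of section 2, we use the following conditions from KLZ.

- (A) $m$ has $p+2$ continuous derivatives near $t_0$.
- (B) $f_T$ is positive and differentiable near $t_0$.
- (C) $\sigma$ is continuous near $t_0$.
- (D) The law of $\epsilon$ is symmetric about zero.

Write $x_i=(t_i-t_0)/h$, $K_i=K(x_i)$, $\sigma_i=\sigma(t_i)$, $\sigma_0=\sigma(t_0)$ and

$$r_i=m(t_i)-\sum_{j=0}^p\frac{m^{(j)}(t_0)}{j!}(t_i-t_0)^j.$$

Let $z_k(x)=(e_k^\top,x,\dots,x^p)^\top$, where $e_k$ is the $k$th unit vector of $\mathbb R^q$, and let $z_{ik}=z_k(x_i)$. The block matrices of KLZ are then

$$S=\sum_kf(c_k)\int z_kz_k^\top K\,dx,\qquad \Sigma=\sum_{k,k'}\tau_{kk'}\int z_kz_{k'}^\top K^2\,dx.$$

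The matrix $S$ is positive definite, since for $w\neq0$ at least one polynomial $w^\top z_k(x)$ is nonzero. Put

$$H=\frac{f_T(t_0)}{\sigma_0}S,\qquad V=\frac{\sigma_0^2}{f_T(t_0)}S^{-1}\Sigma S^{-1}.$$

We use the parameter $\theta=(u_1,\dots,u_q,v_1,\dots,v_p)^\top$ given by

$$u_k=\sqrt{nh}\,\{a_k-m(t_0)-\sigma_0c_k\},\qquad v_j=h^j\sqrt{nh}\,\{b_j-m^{(j)}(t_0)/j!\}.$$

Denote the loss (2.1) by $L_n(\theta)$ and the chosen minimizer by $\hat\theta_n$. The $(i,k)$ residual in (2.1) equals $\sigma_i\{\epsilon_i-\xi_{ik}(\theta)\}$, where

$$\xi_{ik}(\theta)=\frac{\sigma_0c_k-r_i+z_{ik}^\top\theta/\sqrt{nh}}{\sigma_i}.$$

The score and its conditional mean are

$$G_n(\theta)=\frac1{\sqrt{nh}}\sum_{i,k}K_iz_{ik}\big[I\{\epsilon_i\le\xi_{ik}(\theta)\}-\tau_k\big],\qquad g_n(\theta)=\frac1{\sqrt{nh}}\sum_{i,k}K_iz_{ik}\big[F\{\xi_{ik}(\theta)\}-\tau_k\big].$$

The vector $W_n^*$ of KLZ is $G_n(0)$. Their centring for $\hat\theta_n$ is therefore

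$$B_n=-\frac{\sigma_0}{f_T(t_0)}S^{-1}E(W_n^*\mid\mathbf T)=-H^{-1}g_n(0).$$

**Theorem 5.1.** *Assume (A)–(C), and let $h\to0$ and $nh\to\infty$. There is a $\mathbf T$-measurable $\theta_n^*$, which solves $g_n(\theta_n^*)=0$ with probability tending to one, such that $\theta_n^*=B_n+o_p(|B_n|)$ and, given $\mathbf T$,*

$$\hat\theta_n-\theta_n^*\xrightarrow{\mathscr L}N(0,V). \tag{5.1}$$

*The conclusion*

$$\hat\theta_n+\frac{\sigma(t_0)}{f_T(t_0)}S^{-1}E(W_n^*\mid\mathbf T)\xrightarrow{\mathscr L}N\Big(0,\frac{\sigma^2(t_0)}{f_T(t_0)}S^{-1}\Sigma S^{-1}\Big) \tag{5.2}$$

*holds, given $\mathbf T$ or unconditionally, if and only if $\theta_n^*-B_n=o_p(1)$. In particular it holds whenever $E(W_n^*\mid\mathbf T)=O_p(1)$.*

The proof rests on two lemmas. The first replaces both the convexity lemma and the comparison of minimizers.

**Lemma 5.2.** *Let $X_n,Z_n$ be random vectors in $\mathbb R^d$ with $Z_n=O_p(1)$. Let $\Gamma_n$ be random maps of $\mathbb R^d$ to itself, and let $H$ be symmetric and positive definite. Suppose that, for each fixed $w$,*

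$$(X_n-w)^\top\Gamma_n(w)\le0\qquad\text{and}\qquad\Gamma_n(w)=H(w-Z_n)+o_p(1).$$

*Then $X_n-Z_n=o_p(1)$.*

*Proof.* Passing to $H^{1/2}X_n$, $H^{1/2}Z_n$ and $H^{-1/2}\Gamma_n(H^{-1/2}w)$, we may take $H$ to be the identity. Fix $\delta,R>0$ and a finite $\delta$-net of the ball $\{|w|\le R+3\delta\}$. Outside an event of probability at most $P(|Z_n|>R)+o(1)$, we have $|Z_n|\le R$, and $|\Gamma_n(w)-(w-Z_n)|\le\delta$ at every point of the net.

When this happens, write $X_n-Z_n=\ell\omega$ with $\ell\ge0$ and $|\omega|=1$, and take a net point $w$ within $\delta$ of $Z_n+3\delta\omega$. Then $|w-Z_n|\le4\delta$ and $|\Gamma_n(w)-3\delta\omega|\le2\delta$, so

$$\ell\delta\le(X_n-Z_n)^\top\Gamma_n(w)\le(w-Z_n)^\top\Gamma_n(w)\le4\delta\cdot5\delta.$$

Hence $P(|X_n-Z_n|>20\delta)\le P(|Z_n|>R)+o(1)$. Let $n\to\infty$ and then $R\to\infty$. ∎

Next we fix the design. For $0\le j\le2p+1$,

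$$\frac1{nh}\sum_iK_ix_i^j\to f_T(t_0)\mu_j,\qquad\frac1{nh}\sum_iK_i^2x_i^j\to f_T(t_0)\nu_j \tag{5.3}$$

in probability, because the means converge to these limits and the variances are $O\{1/(nh)\}$. Every subsequence thus has a further subsequence along which (5.3) holds almost surely. To show that a function of the design tends to zero in probability, it is therefore enough to treat non-random designs satisfying (5.3). We do so from now on, unless we say otherwise.

Only indices with $K_i>0$ matter. For these the $z_{ik}$ are bounded, and $\sigma_i\to\sigma_0$ and $r_i\to0$ uniformly in $i$. Call a non-random sequence $\theta_n$ *small* if $\theta_n=o(\sqrt{nh})$. For a small sequence, $\xi_{ik}(\theta_n)\to c_k$ uniformly in $i$. Finally, let

$$W_n=\frac1{\sqrt{nh}}\sum_{i,k}K_iz_{ik}\{I(\epsilon_i\le c_k)-\tau_k\}.$$

**Lemma 5.3.** *In this setting, for small sequences $\theta_n$ and $\theta_n'$,*

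$$g_n(\theta_n)-g_n(\theta_n')=\{H+o(1)\}(\theta_n-\theta_n'), \tag{5.4}$$

$$G_n(\theta_n)-g_n(\theta_n)=W_n+o_p(1). \tag{5.5}$$

*Proof.* Continuity of $f$ at $c_k$ gives

$$F(y)-F(y')=\{f(c_k)+o(1)\}(y-y')\qquad\text{as }y,y'\to c_k. \tag{5.6}$$

So the left side of (5.4) equals

$$\frac1{nh}\sum_{i,k}K_i\Big\{\frac{f(c_k)}{\sigma_0}+o(1)\Big\}z_{ik}z_{ik}^\top(\theta_n-\theta_n'),$$

with $o(1)$ uniform in $i$, and (5.3) gives (5.4).

For (5.5), let $D_{ik}=I\{\epsilon_i\le\xi_{ik}(\theta_n)\}-I(\epsilon_i\le c_k)$. Then $G_n(\theta_n)-g_n(\theta_n)-W_n$ is the sum over $k$ of the vectors $(nh)^{-1/2}\sum_iK_iz_{ik}(D_{ik}-ED_{ik})$. By independence, each has mean squared norm at most

$$\frac1{nh}\sum_iK_i^2|z_{ik}|^2\,\big|F\{\xi_{ik}(\theta_n)\}-F(c_k)\big|\to0.\qquad∎$$

**Proof of Theorem 5.1.** *The centre.* Let $\Phi_n(\theta)=\theta-H^{-1}g_n(\theta)$. Define $\theta_n^*$ as the limit of the iterates of $\Phi_n$ started at $0$, or as $0$ if there is no limit. The first iterate is $B_n$, which is small because $F\{\xi_{ik}(0)\}\to\tau_k$ uniformly in $i$.

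Since (5.4) holds for all small sequences, the Lipschitz constant $\kappa_n$ of $\Phi_n$ on the ball $\{|\theta|\le2|B_n|\}$ tends to zero. Once $\kappa_n\le\frac12$, the map $\Phi_n$ is a contraction of this ball into itself, and $\theta_n^*$ is its fixed point. Thus $\theta_n^*$ is small, $g_n(\theta_n^*)=0$, and

$$|\theta_n^*-B_n|=|\Phi_n(\theta_n^*)-\Phi_n(0)|\le2\kappa_n|B_n|.$$

*The limit law.* The vector $W_n$ is a sum over $i$ of independent centred vectors, uniformly bounded by $O\{(nh)^{-1/2}\}$. Its covariance matrix tends to $f_T(t_0)\Sigma$ by (5.3). Lindeberg's theorem gives

$$Z_n:=-H^{-1}W_n\xrightarrow{\mathscr L}N(0,V).$$

The check loss satisfies $\rho_\tau(r')-\rho_\tau(r)\ge\{\tau-I(r\le0)\}(r'-r)$. Summing over the residuals with weights $K_i$, we get for every $\theta$

$$(\hat\theta_n-\theta)^\top G_n(\theta)\le L_n(\hat\theta_n)-L_n(\theta)\le0.$$

By Lemma 5.3, for each fixed $w$,

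$$G_n(\theta_n^*+w)=Hw+W_n+o_p(1)=H(w-Z_n)+o_p(1).$$

Lemma 5.2, with $X_n=\hat\theta_n-\theta_n^*$ and $\Gamma_n(w)=G_n(\theta_n^*+w)$, gives $\hat\theta_n-\theta_n^*=Z_n+o_p(1)$. This proves (5.1).

*The original centring.* Return to the random design. The left side of (5.2) is $(\hat\theta_n-\theta_n^*)+(\theta_n^*-B_n)$, so (5.2) holds if $\theta_n^*-B_n=o_p(1)$. This is the case when $B_n=O_p(1)$. Conversely, conditioning on $\mathbf T$ and using (5.1) shows that the left side of (5.2) has characteristic function

$$e^{-w^\top Vw/2}\,Ee^{\mathrm iw^\top(\theta_n^*-B_n)}+o(1).$$

So (5.2) forces the last expectation to tend to one for every $w$, that is, $\theta_n^*-B_n=o_p(1)$. ∎

The main theorem is now proved. For its two special cases it remains to locate the centre.

**Lemma 5.4.** *Assume (A)–(D), $h\to0$ and $nh\to\infty$, and fix a design satisfying (5.3). Let $\sum_{j=0}^p\lambda_jx^j$ be the least squares approximation to $x^{p+1}$ with weight $K$. Put $\lambda=(\lambda_0,\dots,\lambda_0,\lambda_1,\dots,\lambda_p)^\top\in\mathbb R^{q+p}$ and $A=m^{(p+1)}(t_0)/(p+1)!$. Then*

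$$\theta_n^*/\sqrt{nh}=\gamma_n+Ah^{p+1}\lambda+o(h^{p+1}),$$

*where the first $q$ coordinates of $\gamma_n$ sum to zero and the others vanish.*

*Proof.* By the intermediate value theorem, the equation $\sum_iK_i\{F(s/\sigma_i)-\tau_k\}=0$ has a root $s_k$ between the least and the greatest of the $\sigma_ic_k$. Hence $s_k\to\sigma_0c_k$. By (D), $c_{q+1-k}=-c_k$ and we may take $s_{q+1-k}=-s_k$. Then

$$\sum_{i,k}K_iz_{ik}\{F(s_k/\sigma_i)-\tau_k\}=0. \tag{5.7}$$

Indeed, the first $q$ coordinates vanish by the choice of $s_k$. In the other coordinates, the terms $k$ and $q+1-k$ cancel for each $i$.

Put $\gamma_n=(s_1-\sigma_0c_1,\dots,s_q-\sigma_0c_q,0,\dots,0)^\top$, which has the stated form, and let $\Delta_n=\theta_n^*/\sqrt{nh}-\gamma_n$. Then $\xi_{ik}(\theta_n^*)-s_k/\sigma_i=(z_{ik}^\top\Delta_n-r_i)/\sigma_i$. Subtracting (5.7) from $\sqrt{nh}\,g_n(\theta_n^*)=0$ and applying (5.6) gives

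$$\frac1{nh}\sum_{i,k}K_i\{f(c_k)+o(1)\}z_{ik}(z_{ik}^\top\Delta_n-r_i)=0.$$

Since $r_i=Ah^{p+1}x_i^{p+1}+o(h^{p+1})$ uniformly in $i$, (5.3) yields

$$\{S+o(1)\}\Delta_n=Ah^{p+1}\sum_kf(c_k)\int z_k\,x^{p+1}K\,dx+o(h^{p+1}).$$

By the normal equations, $x^{p+1}$ may be replaced by $z_k^\top\lambda$ in each integral. The sum is therefore $S\lambda$, and the lemma follows. ∎

**Proof of Theorem 2.1.** As $\sum_kc_k=0$, we have $\sqrt{nh}\{\hat m(t_0)-m(t_0)\}=q^{-1}\sum_k\hat u_k$. Let $\beta_n$ be the average of the first $q$ coordinates of $\theta_n^*/\sqrt{nh}$. For $p=1$ we have $\lambda_0=\mu_2$, so Lemma 5.4 gives the expansion of $\beta_n$.

The matrix $S$ is diagonal because $\mu_1=0$. Hence

$$V_{kk'}=\frac{\sigma_0^2\,\nu_0\,\tau_{kk'}}{f_T(t_0)f(c_k)f(c_{k'})},\qquad k,k'\le q,$$

and (5.1) gives the stated limit. If $nh^5=O(1)$, then $\sqrt{nh}\,o_p(h^2)=o_p(1)$. ∎

**Proof of Theorem 3.1.** Here $\sqrt{nh^3}\{\hat m'(t_0)-m'(t_0)\}=\hat v_1$. Let $\beta_n'$ be coordinate $q+1$ of $\theta_n^*/\sqrt{nh^3}$. For $p=2$, the least squares approximation to $x^3$ is $(\mu_4/\mu_2)x$, so Lemma 5.4 gives the expansion of $\beta_n'$.

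As $\mu_1=\mu_3=0$, the only nonzero entry in row $q+1$ of $S$ is the diagonal one, $\mu_2\sum_kf(c_k)$. Hence

$$V_{q+1,q+1}=\frac{\sigma_0^2\,\nu_2}{\mu_2^2f_T(t_0)}R_2(q),$$

and (5.1) gives the stated limit. If $nh^7=O(1)$, then $\sqrt{nh^3}\,o_p(h^2)=o_p(1)$. ∎

**Calculation for Example 4.1.** The design is random here. We have $\sqrt{nh}=h^{-9/2}$, and computing means and variances gives

$$\hat\mu_j:=\frac1{nh}\sum_iK_ix_i^j=\mu_j+h\mu_{j+1}+O_p(h^{9/2}).$$

Also $r_i=h^2x_i^2$, $H=f(0)\,\mathrm{diag}(1,\mu_2)$, and $F$ is affine near $c_1=0$. For large $n$, the first coordinate of $B_n$ is therefore

$$\sqrt{nh}\,h^2\hat\mu_2=\sqrt{nh}\,\mu_2h^2+o_p(1).$$

So (5.2) would give a centred normal limit for the left side of (4.1).

On the other hand, $\theta_n^*=o_p(\sqrt{nh})$. With probability tending to one, $g_n(\theta_n^*)=0$ is thus the pair of normal equations for fitting a line to the points $(x_i,h^2x_i^2)$ with weights $K_i$. The first coordinate of $\theta_n^*/\sqrt{nh}$ is the intercept of that line, namely

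$$h^2\,\frac{\hat\mu_2^2-\hat\mu_1\hat\mu_3}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}=h^2\,\frac{\mu_2-h^2\mu_4}{1-h^2\mu_2}+O_p(h^{13/2})=\mu_2h^2-(\mu_4-\mu_2^2)h^4+O_p(h^6).$$

Now (5.1) gives (4.1). ∎

## 6 Discussion

We close with two comments on the scope of the argument.

- **The exact centre.** For a fixed design with bounded $B_n$, the fixed-point step can be omitted: Lemma 5.2 applies directly to $X_n=\hat\theta_n$, $\Gamma_n=G_n$ and $Z_n=B_n-H^{-1}W_n$. Unbounded $B_n$ does arise in ordinary use, however. Take $p=2$, $\sigma(t)=1+(t-t_0)^2$ and the optimal order $h\asymp n^{-1/7}$. Then coordinate $k$ of $g_n(0)$ has order $\sqrt{nh^5}\to\infty$ whenever $c_k\ne0$. Theorem 3.1 covers this case because it is derived from (5.1).

- **Assumptions used.** The proof of Theorem 5.1 uses no moment of $\epsilon$, so it includes errors of infinite variance. Conditions (A)–(C) enter that proof only through the existence of the Taylor polynomial of $m$, the continuity of $m$, $f_T$ and $\sigma$ at $t_0$, and the positivity of $f_T(t_0)$.
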